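\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{No-Regret Incentive Design for Linear-Quadratic Dynamic Games:
A Short Proof with Dimension-Free Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner who does not know the agents' costs must learn them from the
responses to its own payments. For linear-quadratic dynamic games, Zhang, Li,
Vasileiou, Xie, and Zhang recently gave an algorithm for this task and bounded
its regret and net budget almost surely. This paper gives a short,
self-contained proof of their theorem. We first show that controllability makes
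the probing of a single season informative about every cost parameter. We then
express the distance to the social optimum through the prediction error of the
estimator, and bound the accumulated error by a telescoping sum. The only
probabilistic tool is the martingale strong law of large numbers. The conclusion
is stronger than the original one. If the probing amplitude in season $h$ is
$h^{-\gamma}$, with $0\le\gamma<1/4$, then over $H$ seasons the same algorithm
has average regret $O(H^{-2\gamma})$ and average net budget $O(H^{-\gamma})$
almost surely, in every state dimension.
\end{abstract}

\section{Introduction}
Tolls, subsidies, and emission charges allow a planner to influence agents whose
actions it cannot dictate. Choosing these payments so that selfish play becomes
socially optimal is the task of \emph{incentive design}. The right payments
depend on the agents' costs, which are usually private. The planner must
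therefore experiment, and pay for its experiments in social cost.

Zhang, Li, Vasileiou, Xie, and Zhang~\cite{source} studied this trade-off in
linear-quadratic (LQ) dynamic games that are played repeatedly and observed with
noise. Their algorithm, LQ-AID, adds a random probe of amplitude $h^{-\gamma}$
to a certainty-equivalent incentive in round $h$. For state dimension $n$ and
$0\le\gamma<1/(4n)$, their main result \cite[Thm.~3]{source} states that the
average regret and average net budget satisfy, almost surely,
\begin{equation}\label{eq:source}
\begin{aligned}
\mathcal R(H)&=O\big(H^{-1+4n\gamma}\log\log H+H^{-2\gamma}\big),\\
\mathcal B(H)&=O\big(H^{-\frac12+2n\gamma}\sqrt{\log\log H}+H^{-\gamma}\big).
\end{aligned}
\end{equation}

Their proof is the only one we know of. It establishes excitation of auxiliary
action-state vectors, and transfers it to the regressors by a block-Toeplitz
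factorization and a singular-value estimate. This transfer produces the factor
$n$. The excitation analysis is then repeated to remove logarithms, and the
parameter error is bounded by a general consistency theorem that rests on a law
of the iterated logarithm.

This paper proves \eqref{eq:source} without any of these steps. The argument has
three parts.
\begin{enumerate}
\item[1)] First, we compute the conditional Gram matrix of the regressor itself.
Comparing an input with its one-step delay shows that this matrix is positive
definite in each single season (Lems.~\ref{lem:ident} and~\ref{lem:exc}).
\item[2)] Second, we bound the accumulated prediction error by telescoping
(Thm.~\ref{thm:learn}). The bound is smaller than the cost of probing by a power
of $H$, so logarithmic factors never need to be tracked.
\item[3)] Third, one identity turns this bound into \eqref{eq:source} with the
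first term of each line deleted, for all $0\le\gamma<1/4$ and under weaker
assumptions (Thm.~\ref{thm:main}).
\end{enumerate}

\subsection{Related Work}
{\noindent\bf Adaptive Incentive Design.}
The model and the algorithm are those of~\cite{source}. From that paper we also
keep the error recursion \eqref{eq:recursion}, the comparison of Gram matrices
with their conditional means, and the observation that consistency eventually
switches off the projection. Its Theorem~1, on general incentive sequences, is
neither used nor reproved here. For static nonlinear games, Vasileiou, Zhang,
and Zhang~\cite{raid} alternate between exploration and exploitation, and show
that a Gaussian probe gives a positive definite expected Gram matrix. Inequality
\eqref{eq:oneseason} below has the same role.

{\noindent\bf Inverse Optimal Control and Noisy Regressors.}
Identifiability of finite-horizon LQ costs is studied in~\cite{zuh} and, with
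linear terms, in~\cite{zr}. Lemma~\ref{lem:ident} is a statement of this kind
for Nash conditions. Bias compensation is a classical remedy for noisy
regressors~\cite{soderstrom}; see~\cite{zzll} for finite-sample bounds in system
identification.

{\noindent\bf Adaptive Control and Online Learning.}
Bounding regret by accumulated prediction errors is an established method in
stochastic regression and self-tuning control~\cite{laiwei,guo}. Our telescoping
step is a version of the elliptical potential lemma with the squared inverse
Gram matrix, as in~\cite{epl}. Exact regret asymptotics under decaying
exploration, which Remark~\ref{rem:sharp} gives for LQ-AID, were obtained for
adaptive LQ control in~\cite{wj}.

\subsection{Notations}
We write $\col\{\cdot\}$ for vertical stacking, $\mathbf 1_T$ for a vector of
$T$ ones, and $\|\cdot\|$ for the Euclidean or Frobenius norm. For random
vectors or matrices, $z_h=\tO(h^a)$ means that, almost surely,
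$\|z_h\|=O(h^{a+\nu})$ for every $\nu>0$. All asymptotic statements hold almost
surely, with constants that may depend on the model and the sample path.
Conditional expectations are taken in the extended sense, which requires only
conditional integrability.

Sections~\ref{sec:game} and~\ref{sec:problem} set up the game and the planner's
problem. Sections~\ref{sec:learn} and~\ref{sec:design} describe the algorithm
and state the results, which are proved in Section~\ref{sec:proof} and two short
appendices. Section~\ref{sec:end} closes with open questions.

\section{Preliminaries: Incentivized LQ Dynamic Games}\label{sec:game}
Agents $i=1,\dots,L$ choose inputs $u_i(t)\in\R^m$, $0\le t<T$, for the system
\begin{equation}\label{eq:dyn}
x(t+1)=Ax(t)+\sum_{i=1}^LB_iu_i(t),\quad x(0)=\xi\in\R^n.
\end{equation}
Put $u_i=\col_{t<T}\{u_i(t)\}$, $U=\col_i\{u_i\}$, and $X=\col_{t<T}\{x(t)\}$.
Then $X=\bar A\xi+\Gamma U$ for known matrices $\bar A$ and
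$\Gamma=[\Gamma_1,\dots,\Gamma_L]$. Agent $i$ minimizes
\[
\sum_{t=0}^{T-1}\big[(x(t)-x_i^d)^\top Q_i(x(t)-x_i^d)
+u_i(t)^\top R_iu_i(t)\big]+\pi_i,
\]
where $Q_i\succeq0$, $R_i\succ0$, and $x_i^d$ are private, and
\[
\pi_i=\sum_{t=0}^{T-1}p_i(t)^\top\col\{x(t),u_i(t),1\}
\]
is its payment. The planner chooses the vector $P$ of all $p_i(t)$.

Define an affine map $g$ and a constant matrix $\mathcal H$ by
\[
\sum_i\pi_i=g(\xi,U)^\top P,\qquad
\col_i\{\tfrac12\nabla_{u_i}\pi_i\}=\mathcal HP.
\]
Varying only the rates charged on the actions shows that $\mathcal H$ has full
row rank. The constant offsets enter $g^\top P$ with coefficient one and do not
enter $\mathcal HP$. Hence $\col\{\mathcal H,g(\xi,U)^\top\}$ has full row rank
for all $(\xi,U)$.

A \emph{parameter} $\vartheta$ is a vector listing a triple
$(\mathsf R_i,\mathsf Q_i,\mathsf b_i)$ for each agent. Here
$\mathsf b_i\in\R^n$, and $\mathsf R_i,\mathsf Q_i$ are symmetric, possibly
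indefinite, matrices represented by their lower-triangular entries. The true
parameter $\theta$ lists $(R_i,Q_i,Q_ix_i^d)$. For arbitrary $X$ and $U$, let
$\phi(X,U)$ be the matrix for which $\phi(X,U)\vartheta$ has $i$th block
\[
(I_T\otimes\mathsf R_i)u_i
+\Gamma_i^\top\big[(I_T\otimes\mathsf Q_i)X-\mathbf 1_T\otimes\mathsf b_i\big],
\]
and put $F(\xi,U)=\phi(\bar A\xi+\Gamma U,U)$. The $i$th block of
$F(\xi,U)\vartheta$ is $\frac12\nabla_{u_i}c_i^\vartheta$, where
\begin{equation}\label{eq:cost}
c_i^\vartheta=\sum_{t=0}^{T-1}\big[x(t)^\top\mathsf Q_ix(t)
-2\mathsf b_i^\top x(t)+u_i(t)^\top\mathsf R_iu_i(t)\big].
\end{equation}
Since $F$ is affine,
\begin{equation}\label{eq:affine}
F(\xi,U)\vartheta-F(\xi,U')\vartheta=M(\vartheta)(U-U')
\end{equation}
for a square matrix $M(\vartheta)$ that is linear in $\vartheta$ and does not
involve the $\mathsf b_i$.

Up to a constant, agent $i$ minimizes $c_i^\theta+\pi_i$, which is strictly
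convex in $u_i$. Thus $U$ is an open-loop Nash equilibrium if and only if
\begin{equation}\label{eq:nash}
F(\xi,U)\theta=-\mathcal HP.
\end{equation}
\begin{assumption}\label{as:ne}
For $P=0$ and each $\xi$, there is exactly one open-loop Nash equilibrium.
\end{assumption}

By \eqref{eq:affine}, this means that $M(\theta)$ is invertible. So
\eqref{eq:nash} has a unique solution $U$, which is affine in $(\xi,P)$. Its
derivative in $P$ is $-K$, where $K=M(\theta)^{-1}\mathcal H$ has full row rank.

The social cost, with known $Q^*\succeq0$, $R_i^*\succ0$, and $x^{d*}$, is
\begin{multline*}
\Phi(\xi,U)=\sum_{t=0}^{T-1}\Big[(x(t)-x^{d*})^\top Q^*(x(t)-x^{d*})\\
+\sum_iu_i(t)^\top R_i^*u_i(t)\Big].
\end{multline*}
Its Hessian in $U$ is a constant matrix $2W\succ0$, so its minimizer
$U^*=U^*(\xi)$ is affine in $\xi$, and
\begin{equation}\label{eq:gap}
\Phi(\xi,U)-\Phi(\xi,U^*)=(U-U^*)^\top W(U-U^*).
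\end{equation}

\section{Problem Formulation}\label{sec:problem}
The game is repeated in \emph{seasons} $h=1,2,\dots$, on a probability space
with filtration $\{\mathcal F_h\}$. In season $h$, the planner sees the initial
state $\xi_h$ and announces an $\mathcal F_{h-1}$-measurable incentive $P_h$.
The agents play the equilibrium $U_h$, with states $X_h$, and the planner
records $Z_h=\col\{X_h,U_h\}+\epsilon_h$. With $U_h^*=U^*(\xi_h)$, the average
regret and the average net budget are
\begin{align*}
\mathcal R(H)&=\frac1H\sum_{h=1}^H\big[\Phi(\xi_h,U_h)-\Phi(\xi_h,U_h^*)\big],\\
\mathcal B(H)&=\frac1H\sum_{h=1}^Hg(\xi_h,U_h)^\top P_h.
\end{align*}
The problem is to drive both to zero without knowing $\theta$.

\begin{assumption}\label{as:ctrl}
Every pair $(A,B_i)$ is controllable, and $T\ge n+1$.
\end{assumption}
\begin{assumption}\label{as:noise}
Each $\epsilon_h$ is $\mathcal F_h$-measurable and, almost surely,
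$\E[\epsilon_h\mid\mathcal F_{h-1}]=0$,
$\E[\epsilon_h\epsilon_h^\top\mid\mathcal F_{h-1}]=\sigma^2I$, and
$\sup_h\E[\|\epsilon_h\|^4\mid\mathcal F_{h-1}]<\infty$.
\end{assumption}
\begin{assumption}\label{as:init}
Each $\xi_h$ is $\mathcal F_{h-1}$-measurable, and $\sup_h\|\xi_h\|<\infty$
almost surely.
\end{assumption}
\begin{remark}\label{rem:assumptions}
These conditions follow from those of~\cite{source}, which in addition require
an invertible $A$, a horizon $T\ge n+2$, and noise moments of some order
$\beta>4$.
\end{remark}

\section{Adaptive Preference Learning}\label{sec:learn}
Define
\[
\phi_h=\phi(Z_h),\quad\bar\phi_h=F(\xi_h,U_h),\quad\delta_h=\phi_h-\bar\phi_h,
\]
and $y_h=-\mathcal HP_h$. Then \eqref{eq:nash} reads $y_h=\bar\phi_h\theta$.
Because $\phi$ is affine, $\delta_h$ is a fixed linear function of $\epsilon_h$.
Hence $\Xi=\E[\delta_h^\top\delta_h\mid\mathcal F_{h-1}]$ is a constant matrix,
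computable from $\sigma$. The estimator of~\cite{source} is
\begin{equation}\label{eq:ls}
\begin{aligned}
\Lambda_{h+1}&=\Lambda_h+\phi_h^\top\phi_h-\Xi,\\
\hat\theta_{h+1}&=\hat\theta_h+\Lambda_{h+1}^\dagger
\big[\phi_h^\top(y_h-\phi_h\hat\theta_h)+\Xi\hat\theta_h\big],
\end{aligned}
\end{equation}
where $\dagger$ denotes the pseudoinverse.

Controllability is used only in the next lemma, proved in
Appendix~\ref{app:ident}. It says that $\vartheta$ is determined by the value
and the slope of $U\mapsto F(\xi,U)\vartheta$ at any one point.
\begin{lemma}\label{lem:ident}
Under Assumption~\ref{as:ctrl}, there is $c>0$ such that, for all $\xi$, $U$,
and $\vartheta$,
\[
\|F(\xi,U)\vartheta\|^2+\|M(\vartheta)\|^2
\ge\frac{c\,\|\vartheta\|^2}{1+\|F(\xi,U)\|^2}.
\]
\end{lemma}

\section{Adaptive Incentive Design}\label{sec:design}
The certainty-equivalent incentive $\bar P_h$ is the minimum-norm solution of
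\begin{equation}\label{eq:ce}
\mathcal H\bar P_h=-F(\xi_h,U_h^*)\hat\theta_h,\quad
g(\xi_h,U_h^*)^\top\bar P_h=0.
\end{equation}
This system always has full row rank, so $\bar P_h$ is a fixed continuous
function of $(\xi_h,\hat\theta_h)$.

The probes $v_h$ are i.i.d.\ and bounded, with $\E v_h=0$ and
$\E v_hv_h^\top=I$. As in~\cite{source}, $v_h$ is $\mathcal F_{h-1}$-measurable
and is independent of the smaller $\sigma$-algebra
\[
\bar{\mathcal F}_{h-1}
=\sigma(\xi_1,\dots,\xi_h,\epsilon_1,\dots,\epsilon_{h-1},v_1,\dots,v_{h-1}).
\]

\begin{algorithm}[htbp]
\caption{LQ-AID \cite{source}, with a wider range of $\gamma$}\label{alg}
\begin{algorithmic}[1]
\STATE Fix $\hat\theta_1$, $\Lambda_1\succ0$, and $\gamma\in[0,1/4)$.
\FOR{$h=1,2,\dots$}
\STATE Project $\bar P_h$ onto $\{P:\|P\|\le\log(h+1)\}$ to get $\hat P_h$.
\STATE Announce $P_h=\hat P_h+h^{-\gamma}v_h$.
\STATE Record $Z_h$ and update the estimate by \eqref{eq:ls}.
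\ENDFOR
\end{algorithmic}
\end{algorithm}

We measure excitation by the noise-free Gram matrix
\[
S_h=\Lambda_1+\sum_{j=1}^h\bar\phi_j^\top\bar\phi_j\succ0,\qquad h\ge0.
\]
\begin{lemma}\label{lem:exc}
Under Assumptions~\ref{as:ne}--\ref{as:init}, Algorithm~\ref{alg} gives
$\bar\phi_h=\tO(1)$ and $S_h^{-1}=\tO(h^{2\gamma-1})$.
\end{lemma}

This controls both the parameter error $\tilde\theta_h=\theta-\hat\theta_h$ and
the prediction error $\bar\phi_h\tilde\theta_h$.
\begin{theorem}\label{thm:learn}
Under Assumptions~\ref{as:ne}--\ref{as:init}, Algorithm~\ref{alg} gives
\[
\tilde\theta_h=\tO(h^{2\gamma-\frac12}),\qquad
\sum_{h=1}^H\|\bar\phi_h\tilde\theta_h\|^2=\tO(H^{2\gamma}).
\]
In particular, $\hat\theta_h\to\theta$ almost surely.
\end{theorem}

The main result follows from these two bounds.
\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:ne}--\ref{as:init}, for every $\gamma\in[0,1/4)$,
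Algorithm~\ref{alg} achieves
\[
\mathcal R(H)=O(H^{-2\gamma}),\qquad\mathcal B(H)=O(H^{-\gamma}),
\qquad\text{a.s.}
\]
\end{theorem}

By Remark~\ref{rem:assumptions}, and since $1/(4n)\le1/4$, this contains
\cite[Thm.~3]{source} in full. The best regret exponent available from
\eqref{eq:source} is $1/(2n+1)$, whereas Theorem~\ref{thm:main} gives every
exponent below $1/2$. The constants may still depend on $n$.

\section{Proof of Main Results}\label{sec:proof}
We use one probabilistic fact, Lemma~\ref{lem:slln} in Appendix~\ref{app:slln}:
martingale differences with conditional second moments $\tO(1)$ have partial
sums $\tO(h^{1/2})$.

\subsection{Proof of Lemma~\ref{lem:exc}}
Let $\hat U_h$ be the equilibrium induced by $(\xi_h,\hat P_h)$, and put
$\psi_h=F(\xi_h,\hat U_h)$. This matrix is affine in $(\xi_h,\hat P_h)$, so it
is $\bar{\mathcal F}_{h-1}$-measurable and $\|\psi_h\|=O(\log h)$. Since
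$U_h=\hat U_h-h^{-\gamma}Kv_h$, identity \eqref{eq:affine} gives, for every
$\vartheta$,
\begin{equation}\label{eq:split}
\bar\phi_h\vartheta=\psi_h\vartheta-h^{-\gamma}M(\vartheta)Kv_h.
\end{equation}
Thus $\bar\phi_h$ is $\bar{\mathcal F}_h$-measurable and, with a deterministic
constant~$C$,
\begin{equation}\label{eq:size}
\|\bar\phi_h\|\le\|\psi_h\|+C=\tO(1).
\end{equation}

Let $G_h=\E[\bar\phi_h^\top\bar\phi_h\mid\bar{\mathcal F}_{h-1}]$. Take the
squared norm in \eqref{eq:split} and average over $v_h$. The cross term
vanishes, and
\begin{equation}\label{eq:oneseason}
\begin{aligned}
\vartheta^\top G_h\vartheta
&=\|\psi_h\vartheta\|^2+h^{-2\gamma}\|M(\vartheta)K\|^2\\
&\ge\frac{c_1h^{-2\gamma}}{1+\|\psi_h\|^2}\,\|\vartheta\|^2
\end{aligned}
\end{equation}
for a constant $c_1>0$, by $KK^\top\succ0$ and Lemma~\ref{lem:ident}. Summing,
we obtain, for a random $c_2>0$ and all $h\ge2$,
\[
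\lambda_{\min}\Big(\sum_{j=1}^hG_j\Big)\ge c_2\frac{h^{1-2\gamma}}{(\log h)^2}.
\]
The bound in \eqref{eq:size} is $\bar{\mathcal F}_{h-1}$-measurable. Hence
Lemma~\ref{lem:slln} applies to $\bar\phi_h^\top\bar\phi_h-G_h$ with the
filtration $\{\bar{\mathcal F}_h\}$, and $S_h-\sum_{j\le h}G_j=\tO(h^{1/2})$. As
$1-2\gamma>1/2$, this difference is negligible against the last lower bound.
Therefore $S_h^{-1}=\tO(h^{2\gamma-1})$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:learn}}
\emph{Step 1: Parameter error.}
The matrix $\bar\phi_h$ is $\mathcal F_{h-1}$-measurable and $\tO(1)$. By
Assumption~\ref{as:noise}, Lemma~\ref{lem:slln} applies with the filtration
$\{\mathcal F_h\}$ to $\bar\phi_h^\top\delta_h$ and to
$\delta_h^\top\delta_h-\Xi$. Expanding $\phi_j=\bar\phi_j+\delta_j$, and using
$S_h-S_{h-1}=\tO(1)$, we get
\begin{equation}\label{eq:noise}
\sum_{j=1}^h(\phi_j^\top\delta_j-\Xi)=\tO(h^{\frac12}),\quad
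\Lambda_h-S_h=\tO(h^{\frac12}).
\end{equation}
By Lemma~\ref{lem:exc}, $\Lambda_hS_h^{-1}=I+\tO(h^{2\gamma-1/2})\to I$. So
$\Lambda_h$ is invertible for all large $h$, and $S_h\Lambda_h^{-1}\to I$.

For such $h$, \eqref{eq:ls} becomes
$\Lambda_{h+1}\hat\theta_{h+1}=\Lambda_h\hat\theta_h+\phi_h^\top y_h$. Since
$y_h=(\phi_h-\delta_h)\theta$, this is
\begin{equation}\label{eq:recursion}
\Lambda_{h+1}\tilde\theta_{h+1}
=\Lambda_h\tilde\theta_h+(\phi_h^\top\delta_h-\Xi)\theta.
\end{equation}
By \eqref{eq:noise}, $\Lambda_h\tilde\theta_h=\tO(h^{1/2})$, and hence
\begin{equation}\label{eq:weighted}
S_h\tilde\theta_h=\tO(h^{1/2}).
\end{equation}
Multiplying by $S_h^{-1}$ proves the first claim.

\emph{Step 2: Prediction error.}
Put $s_h=\tr S_h^{-1}$ and $D_h=\bar\phi_h^\top\bar\phi_h$. From
$S_h=S_{h-1}+D_h$,
\[
S_h(S_{h-1}^{-1}-S_h^{-1})S_h=D_h+D_hS_{h-1}^{-1}D_h\succeq D_h.
\]
Multiplying by $S_h^{-1}$ on both sides and taking traces yields
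$\|\bar\phi_hS_h^{-1}\|^2\le s_{h-1}-s_h$. Fix $\nu>0$. By \eqref{eq:weighted},
$\|S_h\tilde\theta_h\|^2\le C_\nu h^{1+\nu}$ for all $h$, with a finite random
$C_\nu$. Therefore
\begin{align*}
\sum_{h=1}^H\|\bar\phi_h\tilde\theta_h\|^2
&\le C_\nu H^\nu\sum_{h=1}^Hh(s_{h-1}-s_h)\\
&\le C_\nu H^\nu\sum_{h=0}^{H-1}s_h.
\end{align*}
The last sum is $\tO(H^{2\gamma})$ by Lemma~\ref{lem:exc}, and $\nu$ is
arbitrary. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}
By Theorem~\ref{thm:learn} and Assumption~\ref{as:init}, the sequence
$(\xi_h,\hat\theta_h)$ is bounded. By continuity, so is $\bar P_h$. Hence $P_h$
is bounded, and $P_h=\bar P_h+h^{-\gamma}v_h$ for all large $h$. For such $h$,
by \eqref{eq:affine}, \eqref{eq:ce}, and \eqref{eq:nash}, the deviation
$e_h=U_h-U_h^*$ satisfies
\begin{equation}\label{eq:track}
\begin{aligned}
M(\hat\theta_h)e_h&=\bar\phi_h\hat\theta_h+\mathcal H\bar P_h\\
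&=-\bar\phi_h\tilde\theta_h-h^{-\gamma}\mathcal Hv_h.
\end{aligned}
\end{equation}
The matrix $M(\hat\theta_h)$ tends to the invertible matrix $M(\theta)$. Since
$2\gamma<1-2\gamma$, Theorem~\ref{thm:learn} gives
\[
\sum_{h=1}^H\|e_h\|^2=\tO(H^{2\gamma})+O(H^{1-2\gamma})=O(H^{1-2\gamma}).
\]
By \eqref{eq:gap}, $\mathcal R(H)=O(H^{-2\gamma})$.

Next, write $g_h=g(\xi_h,U_h)$ and $g_h^*=g(\xi_h,U_h^*)$. As $g$ is affine,
$g_h^*$ is bounded and $\|g_h-g_h^*\|=O(\|e_h\|)$. For large $h$, the second
equation in \eqref{eq:ce} gives
\[
g_h^\top P_h=(g_h-g_h^*)^\top P_h+h^{-\gamma}g_h^{*\top}v_h
=O(\|e_h\|+h^{-\gamma}).
\]
By the Cauchy--Schwarz inequality, $\sum_{h\le H}\|e_h\|=O(H^{1-\gamma})$. Thus
$\mathcal B(H)=O(H^{-\gamma})$. \hfill$\square$

\medskip
We record two by-products, neither of which was used above.

\begin{remark}\label{rem:sharp}
The regret rate is exact. By \eqref{eq:track} and Theorem~\ref{thm:learn},
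$e_h=-h^{-\gamma}Kv_h+r_h$ with $\sum_{h\le H}\|r_h\|^2=o(H^{1-2\gamma})$. Put
$w=\tr(K^\top WK)>0$. Lemma~\ref{lem:slln} gives
$\sum_{h\le H}h^{-2\gamma}(v_h^\top K^\top WKv_h-w)=\tO(H^{1/2})$. By
\eqref{eq:gap} and the Cauchy--Schwarz inequality,
\[
H^{2\gamma}\mathcal R(H)\to\frac{w}{1-2\gamma},\qquad\text{a.s.}
\]
\end{remark}

\begin{remark}
The intermediate bounds \cite[Lem.~3, Thm.~2]{source} also follow, with $n$
replaced by $1$. We now know that $\hat P_h$, and hence $\psi_h$ and
$\bar\phi_h$, are bounded. So no logarithm arises in summing
\eqref{eq:oneseason}, and by \eqref{eq:noise},
$\lambda_{\min}(\Lambda_h)\ge c_3h^{1-2\gamma}$ for large $h$ and a random
$c_3>0$. By \cite[Lem.~2]{wei} with unit weights, martingale differences whose
conditional moments of some order above $2$ are almost surely bounded have
partial sums $O(\sqrt{h\log\log h})$. With noise moments of order $\beta>4$, as
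in~\cite{source}, this applies to the increments in \eqref{eq:recursion}, and
\[
\|\tilde\theta_h\|=O\big(h^{2\gamma-1}\sqrt{h\log\log h}\big),\qquad\text{a.s.}
\]
\end{remark}

\section{Concluding Remarks}\label{sec:end}
We derived the regret and budget guarantees of LQ-AID from an identifiability
inequality, the martingale strong law, and a telescoping sum. The proof shows
that the state dimension does not affect the exponents, and that probing alone
determines the leading term of the regret. It requires $\gamma<1/4$, so that the
information $h^{1-2\gamma}$ supplied by the probes exceeds the fluctuation
$h^{1/2}$ left by bias compensation. We leave open the behavior of the algorithm
for $\gamma\ge1/4$, and bounds with explicit constants for a finite number of
seasons.

\appendices
\section{}\label{app:ident}
\noindent{\bfseries\itshape Proof of Lemma~\ref{lem:ident}:}
\emph{Step 1: If $F(0,U)\vartheta=0$ for all $U$, then $\vartheta=0$.}
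Take $\xi=0$ and let only agent $i$ act. As a function of $u_i$, the cost
$c_i^\vartheta$ in \eqref{eq:cost} has zero gradient and vanishes at $u_i=0$, so
it is identically zero. An input supported at time $T-1$ leaves
$x(0),\dots,x(T-1)$ at zero, which shows that $\mathsf R_i=0$. Hence, with
$f(x)=x^\top\mathsf Q_ix-2\mathsf b_i^\top x$, every trajectory satisfies
\[
f(x(0))+\dots+f(x(T-1))=0.
\]
Delaying the input by one step produces the trajectory $0,x(0),\dots,x(T-2)$.
Subtracting the two identities gives $f(x(T-1))=0$. Since $(A,B_i)$ is
controllable and $T-1\ge n$, the state $x(T-1)$ can be any point of $\R^n$. So
$f\equiv0$, that is, $\mathsf Q_i=0$ and $\mathsf b_i=0$.

\emph{Step 2: The inequality.}
Write $\vartheta=\vartheta'+\vartheta''$, where $\vartheta'$ carries the
matrices and $\vartheta''$ carries the $\mathsf b_i$. Then
$F(0,U)\vartheta'=M(\vartheta')U$ and $F(\xi,U)\vartheta''=F(0,0)\vartheta''$.
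By Step~1, the linear maps $\vartheta'\mapsto M(\vartheta')$ and
$\vartheta''\mapsto F(0,0)\vartheta''$ are injective. Also
$M(\vartheta')=M(\vartheta)$. Thus, writing $F=F(\xi,U)$, there is a constant
$C$, independent of $\xi$, $U$, and $\vartheta$, such that
\begin{align*}
\|\vartheta'\|&\le C\|M(\vartheta)\|,\\
\|\vartheta''\|&\le C\|F\vartheta''\|
\le C\|F\vartheta\|+C^2\|F\|\,\|M(\vartheta)\|.
\end{align*}
Squaring and adding proves the lemma. \hfill$\square$

\section{}\label{app:slln}
The following form of the martingale strong law is classical~\cite{chow}. We
include its proof.
\begin{lemma}\label{lem:slln}
Let $\{d_h\}$ be random matrices adapted to a filtration $\{\mathcal A_h\}$. If
$V_h=\E[\|d_h\|^2\mid\mathcal A_{h-1}]$ is finite, $V_h=\tO(1)$, and
$\E[d_h\mid\mathcal A_{h-1}]=0$, then $\sum_{j\le h}d_j=\tO(h^{1/2})$.
\end{lemma}

\noindent{\bfseries\itshape Proof:}
Fix a rational $a>1/2$, so that $\sum_hh^{-2a}V_h<\infty$ almost surely. For a
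positive integer $k$, keep the $h$th term of $\sum_hh^{-a}d_h$ only if
$\sum_{j\le h}j^{-2a}V_j\le k$. This event lies in $\mathcal A_{h-1}$. The
resulting partial sums form a martingale with second moments at most $k$, so
they converge almost surely. On almost every path, some $k$ keeps all the terms.
Hence $\sum_hh^{-a}d_h$ converges almost surely, and Kronecker's lemma gives
$\sum_{j\le h}d_j=o(h^a)$. \hfill$\square$

\end{document}
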